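# The Competitive Ratio of Paging with Multiple Caches

Claude

*Autonomous unpublished manuscript*

## Abstract

A content delivery network can serve a batch of simultaneous requests from a bank of small caches. In the Multiple Cache Paging (MCP) problem of Vaze and Moharir, there are $m$ caches of size $k$. Every batch of $m$ pages, not necessarily distinct, must be matched one-to-one to the caches. Their main theorem asserts that no online algorithm has a bounded competitive ratio.

We show that this assertion is incorrect, and we determine how the optimal ratio grows. Let $m,k\ge2$, and let the catalog have at least $mk$ pages. The optimal randomized ratio against an oblivious adversary is $\Theta(mk\log m)$, with absolute constants. The optimal deterministic ratio is $\Theta(k^{m+1})$ for fixed $m$ and $2^{\Theta(m)}$ for fixed $k$. It is $((1+o(1))k/\ln k)^m$ when $k$ and $m/\ln k$ both tend to infinity. Unboundedness does hold, when $(m-1)(k-1)\ge2$, for algorithms that start empty and always use a matching with the most hits.

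## I. Introduction

Content delivery networks keep a full catalog at a central server and place small caches near their users. Each cache can handle only a limited number of requests at once. The operator must therefore decide both where each request goes and what each cache evicts.

Vaze and Moharir [1] modeled these decisions as the MCP problem. In every time-slot $m$ pages are requested, and each of $m$ caches is assigned one of them. A cache that lacks its page must fetch it, which counts as a fault. For $m=1$ this is classical paging, whose optimal competitive ratio is $k$ for deterministic algorithms [2] and $\Theta(\log k)$ for randomized ones [3].

Theorem 2 of [1] states that for $m>1$ every online algorithm has an unbounded ratio. The argument takes $m=2$, $k=4$ and considers only algorithms that follow two rules: use a matching with the most hits, and evict the oldest page. The justification of the first rule is omitted there, and the rule turns out to lose generality. A simple deterministic algorithm is $256$-competitive for those same parameters. This leaves the question of how much harder multiple caches make paging, which is the subject of this paper.

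### A. Contributions

Throughout, $m,k\ge2$ and the catalog has at least $mk$ pages.

1. **Maximum matching policies:** If $(m-1)(k-1)\ge2$ and the caches start empty, the first rule alone makes the ratio unbounded. This holds for any eviction rule, even a randomized or offline one (Theorem 1).

2. **Randomized algorithms:** The optimal ratio against an oblivious adversary is $\Theta(mk\log m)$, uniformly in $m$ and $k$ (Theorem 2).

3. **Deterministic algorithms:** For $m\le2+\ln k$, the optimal ratio is $k^{m+1}/m!$ up to a factor polynomial in $m$. When $k$ and $m/\ln k$ both tend to infinity, its $m$-th root is asymptotic to $k/\ln k$. The ratio is exponential in $m$ already for $k=2$ (Theorem 3).

### B. Related Work

*1) Paging with alternatives:* We know of no later work on the adversarial ratio of MCP. For a finite catalog, the theory of metrical task systems [4] gives a finite ratio (allowing an additive constant), but that bound grows with the catalog.

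Feuerstein [5] studied a single cache that must hold one of $\ell$ requested pages. Its deterministic ratio lies between $\binom{k+\ell}{\ell}-1$ and $k$ times this number [5], [6]. Chrobak et al. [7] studied requests that name one page and a set of permitted slots.

For generalized $K$-server on uniform metrics, Bienkowski, Jeż and Schmidt [8] proved a randomized lower bound of $\Omega(K)$, and Hwang [9] recently obtained $\Theta(K\log K)$. Hwang also gives the ratio $(K+1)\ln(2B)$ when any one of $B$ listed slot–page pairs satisfies a request. An MCP request instead demands a perfect matching. With $K=mk$ slots, a bound of Hwang's form would contain a factor $\log k$, which Theorem 2 shows to be unnecessary.

*2) Techniques:* Our deterministic algorithm is the phase algorithm of [5], [7]. Its analysis adds Hall's theorem to the set-pair argument of Chiplunkar and Vishwanathan [6].

Our randomized algorithm applies the expert combination of Blum and Burch [10], with the resampling rule of [11], at every distance scale. Hwang [9] uses such a combination recursively for weighted servers.

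Confining an algorithm to a code is an idea of [8], and [9] confines it to the solutions of a constraint system. Averaging over offline strategies goes back to [12], and our two-page construction adapts one from [7]. The main new step in our lower bounds is to enforce such constraints with batches, which cannot name a cache or a slot.

### C. Modeling Details

As in [1], a batch is an arbitrary vector of pages, so several users may ask for the same page. Our lower bounds use such batches. Our algorithms are centralized, and we make no claim about their running time.

## II. System Model

A *configuration* $X=(X_1,\dots,X_m)$ lists the $k$ pages in each cache. Empty slots hold dummy pages that are never requested. A *request* is a batch of $m$ pages, whose order is irrelevant. A configuration *serves* a request if its entries can be matched one-to-one to caches that store them, and *fails* it otherwise. It serves a set of requests if it serves each member. The distance
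$$d(X,Y)=\sum_j|Y_j\setminus X_j|$$
is a metric of diameter at most $K:=mk$.

Let $\mathrm{opt}_X(\sigma)$ be the least number of faults on a request sequence $\sigma$ when starting from $X$. An algorithm is $\rho$-competitive if, from any start $X$, it makes at most $\rho\cdot\mathrm{opt}_X(\sigma)$ faults in expectation on every fixed $\sigma$. We write $\rho_{\rm det}$ and $\rho_{\rm rand}$ for the optimal deterministic and randomized ratios.

Our upper bounds hold for every catalog, even an infinite one. Our lower bounds request at most $mk$ distinct pages and remain valid if an additive constant is allowed. Implied constants are absolute unless a parameter is said to be fixed.

## III. Preliminaries

In [1], a cache fetches only the page assigned to it. It is convenient to allow a move to any configuration that serves the current request, at a cost equal to the distance moved. A standard argument shows that the two models are equivalent.

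**Lemma 1.** *An algorithm that moves freely can be simulated online by one that fetches only assigned pages, at no greater cost.*

**Proof:** Let $V$ be the free configuration and $X$ the real one. Use the matching of $V$. If cache $j$ faults, evict a page of $X_j\setminus V_j$, which exists because $X_j\ne V_j$. Each fault lowers $d(X,V)$ by one. This distance starts at zero and rises by at most the movement of $V$. ∎

We use the free model except in Section IV. We also need three published results.

**Fact 1** (skew set-pair inequality [13]). *Let $|A_i|\le a$, $|B_i|\le b$ and $A_i\cap B_i=\emptyset$ for $1\le i\le M$. If $A_i\cap B_j\neq\emptyset$ whenever $i<j$, then $M\le\binom{a+b}{a}$.*

**Fact 2** (Gallager [14, Ch. 2]). *There is $\delta\in(0,1]$ such that, for every $N\ge1$, some binary linear code of length $N$ has dimension and minimum distance at least $\delta N$ and is defined by at most $N$ parity checks on at most six coordinates each.*

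Gallager's $(3,6)$-regular codes give this for all large multiples of six. Other large lengths follow by appending zero coordinates. Repetition codes cover the small lengths.

**Fact 3** (Sauer–Shelah lemma [15]). *A subset of $\{0,1\}^L$ with more than $\sum_{i\le j}\binom Li$ elements takes all possible patterns on some $j+1$ coordinates.*

Since $\sum_{i\le L/10}\binom Li\le2^{0.47L}$, a set of at least $2^{L/2}$ strings takes all patterns on at least $L/10$ coordinates.

## IV. Lower Bound for Maximum Matching Policies

Call an algorithm *greedy* if it fetches only assigned pages and always chooses an assignment with the most hits.

**Theorem 1.** *Let $(m-1)(k-1)\ge2$, and let the caches start empty. There is a request sequence on which every greedy algorithm, even a randomized or offline one, makes unboundedly many faults, while the optimum makes at most $mk$.*

**Proof:** Cycle through the requests $(a,\dots,a,b_i)$ for $i=1,\dots,k+1$. Since $m(k-1)\ge k+1$, one configuration can store $a$ in every cache and each $b_i$ in some cache. It serves the whole sequence.

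After the first request, a greedy algorithm has only $a$ in $m-1$ caches, and the remaining cache lacks $a$. In this situation, assigning $b_i$ to the remaining cache gives at least $m-1$ hits, while any other assignment gives $m-2$. So the situation persists. The remaining cache receives $k+1$ distinct pages in every cycle, and faults at least once per cycle. ∎

*Discussion:* This recovers the conclusion of [1] for the algorithms considered there, with no assumption on eviction. A competitive algorithm must sometimes give up a hit in order to rearrange its caches.

## V. Randomized Algorithms

Let $H$ be the power of two with $2K\le H<4K$. On a fixed universe of $5K$ pages, we define a procedure $A_s(X)$ for each start $X$ and each budget $s\in\{1,2,4,\dots,H\}$. The procedure stops, without serving the request, as soon as $\mathrm{opt}_X$ of its input is at least $s$.

> **Procedure $A_s(X)$**
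> 1. If $s=1$, stay at $X$.
> 2. Otherwise, run $A_{s/2}(X)$ until it stops, say in slot $\tau$.
> 3. On the requests from slot $\tau$ onward, simulate $A_{s/2}(Y)$ for every $Y$ with $d(X,Y)<s$.
> 4. Follow these simulations by the rule of Lemma 2, with $D=4s$ and $\varepsilon=\varepsilon_s:=\frac12\sqrt{s/H}$.

The full algorithm runs $A_H$ repeatedly from the initial configuration, binding pages of the universe to catalog pages as they appear.

**Theorem 2.** *For all $m,k\ge2$ and every catalog of at least $mk$ pages,*
$$\rho_{\rm rand}=\Theta(mk\log m).$$

*Discussion:* A second cache raises the randomized ratio from $\Theta(\log k)$ to $\Theta(k)$. For every $k\ge2$, the ratio also grows without bound in the number of caches.

## VI. Deterministic Algorithms

> **Phase policy**
> 1. Add the new request to the current phase. If no configuration serves the resulting phase, start a new phase with this request instead.
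> 2. If the current configuration fails the request, move to any configuration that serves the whole current phase.

**Theorem 3.** *Let $m,k\ge2$, let the catalog have at least $mk$ pages, and put $\lambda=\min\{m,\,2+\lfloor\ln k\rfloor\}$.*

*(i) If $m\le2+\ln k$, then*
$$m^{-O(1)}\,\frac{k^{m+1}}{m!}\le\rho_{\rm det}\le m^{O(1)}\,\frac{k^{m+1}}{m!}.$$

*(ii) If $m>2+\ln k$, then*
$$\rho_{\rm det}^{1/m}=\frac k\lambda\exp\left(\pm O\left(\frac\lambda m+\frac{\ln\lambda}\lambda\right)\right).$$

*(iii) In all cases, $\Omega(2^{m/5}/m^2)\le\rho_{\rm det}\le2mk^{m+1}$.*

*The phase policy attains all the upper bounds.*

*Discussion:* Part (i) gives $\Theta(k^{m+1})$ for fixed $m$, so two caches have ratio $\Theta(k^3)$. Part (ii) gives the base $(1+o(1))k/\ln k$ when $k$ and $m/\ln k$ tend to infinity. Part (iii) gives $2^{\Theta(m)}$ for fixed $k$, as well as the bound $256$ quoted in the introduction.

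## VII. Proofs

### A. Proof of Theorem 2: Upper Bound

The first lemma is a version of the combination in [10], [11].

**Lemma 2.** *Consider $N$ online algorithms, called experts, that stay in a set of diameter at most $D$. Each may stop at a time determined by the input. Let $0<\varepsilon\le1/2$. From any start in the set, an online algorithm can stay in the set and pay in expectation at most*
$$(1+4\varepsilon)\,\mathbb E[\mathrm{cost}_i]+D+\frac{2D}\varepsilon\ln N$$
*for every expert $i$ that has not stopped.*

**Proof:** Condition on the experts' random choices. Give every expert weight one and move to a uniformly random expert, paying at most $D$.

In each slot, put $\theta_i=\varepsilon c_i/D$ if expert $i$ pays $c_i$, and $\theta_i=1$ if it stops. Multiply its weight by $1-\theta_i$. If we are following expert $i$, we abandon it with probability $\theta_i$ and draw an expert in proportion to the new weights.

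Let $p_i$ be the normalized weights before the slot, and let $f=\sum_ip_i\theta_i$. If the followed expert has distribution $p$ before the slot, then afterwards it is $i$ with probability
$$p_i(1-\theta_i)\left(1+\frac f{1-f}\right)=\frac{p_i(1-\theta_i)}{1-f}.$$
This is the new normalized weight. The expected cost of the slot is therefore at most $(D/\varepsilon+D)f$.

The total weight shrinks by the factor $1-f$ in each slot, and it is at least the weight of a surviving expert $i$. Since $-\ln(1-\theta)\le\theta/(1-\varepsilon)$ for $0\le\theta\le\varepsilon$,
$$\sum f\le\ln N+\frac{\varepsilon\,\mathrm{cost}_i}{D(1-\varepsilon)}.$$
Multiply by $D(1+\varepsilon)/\varepsilon$, use $(1+\varepsilon)/(1-\varepsilon)\le1+4\varepsilon$, and take expectations. ∎

**Lemma 3.** *There is $G=O(K\log m)$ such that $A_H(X)$ serves every $\sigma$ with $\mathrm{opt}_X(\sigma)<H$ at expected cost at most $2G\cdot\mathrm{opt}_X(\sigma)$.*

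**Proof:** By induction, $A_s(X)$ stays within distance $2s$ of $X$, so $D=4s$ is a valid diameter. Let $F_s$ be the supremum of its expected cost over all $X$ and all $\sigma$ with $\mathrm{opt}_X(\sigma)<s$. Then $F_1=0$.

Suppose that $A_{s/2}(X)$ stops in slot $\tau$ of such a sequence. Let $Y$ be the configuration in which an optimal solution serves slot $\tau$. That solution has paid at least $s/2$ up to and including this slot, so it pays less than $s/2$ afterwards. Also $d(X,Y)<s$. Hence $A_{s/2}(Y)$ is one of the experts, and it does not stop.

The start of an expert differs from $X$ in at most $2s$ of the $5mK$ cache–page pairs. Since $2s\le5mK$, the number of experts is at most $(5emK/(2s))^{2s}\le(4mH/s)^{2s}$. Lemma 2 gives
$$F_s\le(2+4\varepsilon_s)F_{s/2}+4s+\frac{16s^2}{\varepsilon_s}\ln\frac{4mH}s,$$
that is,
$$\frac{F_s}s\le(1+2\varepsilon_s)\frac{F_{s/2}}{s/2}+4+32\sqrt{sH}\,\ln\frac{4mH}s.$$
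We have $\sum_s\varepsilon_s<2$, so the factors $1+2\varepsilon_s$ have product at most $e^4$. Thus every $F_s/s$ is at most
$$G:=e^4\Big(4\log_2H+32H\sum_{j\ge0}2^{-j/2}\ln(4m2^j)\Big)=O(K\log m).$$

Finally, on $\sigma$ the procedure $A_H(X)$ coincides with $A_s(X)$ for the least budget $s>\mathrm{opt}_X(\sigma)$. Either $s=1$ and the cost is zero, or $s\le2\,\mathrm{opt}_X(\sigma)$. ∎

**Proof of the upper bound:** Let $X$ be the initial configuration. Cut the input online into consecutive maximal *epochs* $\sigma$ with $\mathrm{opt}_X(\sigma)<H$. Epochs are nonempty because one request costs at most $m$.

An epoch requests at most $\mathrm{opt}_X(\sigma)<4K$ pages outside $X$. Run $A_H(X)$ on a universe consisting of the pages of $X$ and at least $4K$ placeholders. When a new page appears, substitute it for the next unused placeholder in every cache, at cost at most $m$. By Lemma 1, an optimum fetches only requested pages, so this renaming preserves $\mathrm{opt}_X$. The epoch costs at most $(2G+m)\,\mathrm{opt}_X(\sigma)$ in expectation. Between epochs, return to $X$ at cost at most $K$.

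If there is one epoch, we are done. If there are $E\ge2$, we pay at most $E(2G+m+1)H$. Each completed epoch together with the next request costs at least $H$ from $X$, and hence at least $H-K\ge H/2$ from any configuration. So the optimum pays at least $H/2$ after serving the first request of that epoch, up to and including the first request of the next. These intervals are disjoint, so the optimum is at least $(E-1)H/2\ge EH/4$. The ratio is $O(G)$. ∎

### B. Encoding Constraints by Requests

Both lower bounds use the following construction. A *layout* divides the caches into *helpers* and *workers*. It uses *pool* pages, one extra page $w$, and *private* pages.

- Each helper stores a fixed, possibly empty, set of pool pages.
- Each worker owns some *variables*. A variable $v$ has a *class* $P_v$ of pool pages and an integer $1\le g_v<|P_v|$. Its *values* are the $g_v$-subsets of $P_v$. The classes of one worker are disjoint.
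- Under an assignment $\alpha$ of values, a worker stores $w$ and the sets $P_v\setminus\alpha(v)$ for its variables. A value thus specifies the missing pages.
- The remaining slots of cache $j$ hold a fixed nonempty set $Z_j$ of private pages, stored nowhere else.

Call the resulting configuration $X^\alpha$. A *copy* of $X^\alpha$ is obtained by permuting its caches.

A nonempty set $S$ of pool pages is *routed* through a set of $|S|-1$ helpers if, for each $p\in S$, the pages of $S\setminus\{p\}$ can be matched to these helpers so that each stores its page. A *probe* of a worker is a $(g_v+1)$-subset of $P_v$ for one of its variables $v$. Under every assignment, a worker stores a page of each of its probes.

The layout is *valid* if, for every set $J$ of workers with $\sum_{j\in J}|Z_j|\le k$, any choice of one probe per worker in $J$ can be routed through pairwise disjoint sets of helpers. In particular every probe is then routable, so every page of a class is stored by a helper. A valid layout therefore uses at most $mk$ pages.

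**Lemma 4.** *In a valid layout, let $\mathcal R_0$ be the finite set of requests served by every $X^\alpha$.*

*(a) The configurations that serve $\mathcal R_0$ are exactly the copies of the $X^\alpha$.*

*(b) For every routable $S$ and nonempty set $T$ of workers, there is a request $r(S,T)$ that $X^\alpha$ serves if and only if some worker in $T$ stores a page of $S$.*

*(c) If $\alpha$ and $\beta$ differ in $n_j$ variables of worker $j$, then any copies of $X^\alpha$ and $X^\beta$ are at distance at least $\sum_j\min\{|Z_j|,n_j\}$.*

**Proof:** (a) Every copy serves $\mathcal R_0$. For the converse, say that a set has *role* $j$ if it equals $X^\alpha_j$ for some $\alpha$. Let $U_j$ be the whole of cache $j$ for a helper, and $Z_j\cup\{w\}$ for a worker.

Suppose that $Y$ serves $\mathcal R_0$ and that one of its caches $C$ has no role. Put $J=\{j:U_j\subseteq C\}$. Then $J$ contains no helper, and $\sum_{j\in J}|Z_j|\le k$. Each $j\in J$ has a probe disjoint from $C$. Otherwise $C$ would miss at most $g_v$ pages of each class of worker $j$, and so would contain, and hence equal, a set of role $j$.

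Route these probes through disjoint sets of helpers. Form a request from the probes, together with one page of $U_i\setminus C$ for each cache $i$ that is neither in $J$ nor used in the routing. Every $X^\alpha$ serves it: each worker in $J$ takes a page of its probe, and the routing helpers take the rest of that probe. But $C$ stores no entry of this request, a contradiction.

So every cache of $Y$ has a role. Every private page occurs in a request of $\mathcal R_0$, so all $m$ roles occur, each exactly once. Thus $Y$ is a copy of some $X^\alpha$.

(b) Let $S$ be routed through the set $A$ of helpers. The request consists of $S$, of $|T|-1$ copies of $w$, and of one private page for each cache outside $A\cup T$. If a worker in $T$ stores $p\in S$, assign $p$ to it, $w$ to the rest of $T$, and $S\setminus\{p\}$ to $A$. Otherwise the $|T|$ workers can serve only the $|T|-1$ copies of $w$.

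(c) Consider the cache with role $j$ in the first configuration. If it keeps this role in the second, it loses at least $n_j$ pages. Otherwise it loses all of $Z_j$. ∎

Part (b) lets us *forbid* a combination of values $\beta_1,\dots,\beta_q$ for distinct variables $v_1,\dots,v_q$. Take $S=\bigcup_i\beta_i$, and let $T$ be the set of their owners. Suppose that $S$ is routable and that each $P_{v_i}$ is disjoint from the classes of all other variables owned by $T$. Then $X^\alpha$ fails $r(S,T)$ exactly when $\alpha(v_i)=\beta_i$ for all $i$.

Very small caches have no room for a layout, so we let five of them simulate a larger one. The *profile* of $\alpha$ records, for each page, how many caches of $X^\alpha$ store it.

**Lemma 5.** *Let $m'=\lfloor m/5\rfloor$ and $k'=5(k-1)$. In a valid layout for $(m',k')$, let $\mathcal A\neq\emptyset$ be the set of assignments with a given profile $\mu$. For the parameters $(m,k)$, using at most $mk$ pages, there exist*

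- *a finite request set $\mathcal R^+$,*
- *a request $\hat r$ for each request $r$ on the pages of the layout, and*
- *a map $Y\mapsto\bar Y$ from the configurations serving $\mathcal R^+$ onto the copies of the $X^\alpha$ with $\alpha\in\mathcal A$,*

*such that $Y$ serves $\hat r$ if and only if $\bar Y$ serves $r$, and $d(\bar Y,\bar Y')\le k\,d(Y,Y')$.*

**Proof:** Fix $\alpha\in\mathcal A$. For each page $p$, form a request $r_p$ by taking $p$ from every cache of $X^\alpha$ that stores it, $w$ from every other worker, and a fixed private page from every other helper. This request contains $p$ exactly $\mu(p)$ times, and it does not depend on the choice of $\alpha\in\mathcal A$.

Put $c=m-5m'$, and take new pages $\zeta_1,\dots,\zeta_{m'}$ and, if $c>0$, $\eta_1,\dots,\eta_k$. Obtain $\hat r$ from $r$ by adding four copies of each $\zeta_j$ and $c$ copies of $\eta_1$. Let $\mathcal R^+$ contain $\hat r$ for all $r\in\mathcal R_0$, and all the $\hat r_p$. For each $i\le k$, also include the request with five copies of each $\zeta_j$ and $c$ copies of $\eta_i$.

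A configuration $Y$ serving $\mathcal R^+$ needs $\mu(p)$ copies of each $p$, five of each $\zeta_j$, and $c$ of each $\eta_i$. These numbers total $m'k'+5m'+ck=mk$, so they are exact. By the last type of request, the caches storing the $\zeta_j$ form $m'$ disjoint groups of five, and the other $c$ caches store exactly $\eta_1,\dots,\eta_k$.

Let $\bar Y_j$ be the set of pages other than $\zeta_j$ in group $j$, so that $|\bar Y_j|\le k'$. The entries added to $r$ leave one freely chosen cache in each group. Hence $Y$ serves $\hat r$ exactly when $\bar Y$ serves $r$. The requests $r_p$ now force $|\bar Y_j|=k'$ and the profile $\mu$. By Lemma 4(a), $\bar Y$ is a copy of some $X^\alpha$ with $\alpha\in\mathcal A$. Every such copy arises, by splitting each of its caches into five parts of size $k-1$.

At most $d(Y,Y')$ caches differ between $Y$ and $Y'$, and an unchanged cache stays in its group. This gives the distance bound. ∎

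### C. Proof of Theorem 2: Lower Bound

**Lemma 6.** *Let $\mathcal R_{i,0}$ and $\mathcal R_{i,1}$, for $1\le i\le L$, be finite request sets. Suppose that for each $u\in\{0,1\}^L$ some configuration serves $\bigcup_i\mathcal R_{i,u_i}$. Suppose also that, for each $i$, a configuration serving $\mathcal R_{i,0}$ and one serving $\mathcal R_{i,1}$ are always at distance at least $\Delta>0$. Then $\rho_{\rm rand}\ge L\Delta/(4mk)$.*

**Proof:** A round has $L$ stages. In stage $i$, draw a fresh random bit $u_i$ and make $\lceil\Delta\rceil$ passes through $\mathcal R_{i,u_i}$. The optimum pays at most $mk$ per round.

By the triangle inequality, with probability at least $1/2$ the algorithm begins the stage at distance at least $\Delta/2$ from every configuration serving $\mathcal R_{i,u_i}$. It then either reaches such a configuration or pays in every pass. Its expected cost per stage is therefore at least $\Delta/4$. Repeat independent rounds and average over the inputs. ∎

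**Proof of the lower bound:** Fix $N,b\ge1$ and put $Q=64^b$. Take the code $\mathcal C$ of Fact 2, adding empty checks so that there are exactly $N$. We describe the binary $b\times N$ matrices with all rows in $\mathcal C$ by $2N$ variables, each with $Q$ values.

- For each column, a *left* variable encodes that column.
- For each check, a *right* variable encodes a tuple of columns that is indexed by the coordinates of the check and sums to zero.

Forbid the unused values, and every left–right pair of values that disagree about a column. The solutions correspond exactly to the matrices, and distinct solutions differ in at least $\delta N$ variables.

Choose $\dim\mathcal C$ coordinates onto which $\mathcal C$ projects bijectively. The $L\ge\delta bN$ matrix entries in these columns identify the solutions with $\{0,1\}^L$. Fixing one entry amounts to forbidding further values of one left variable.

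Suppose that a valid layout has these variables and can forbid every single value and every left–right pair. Suppose also that each worker has at least as many private pages as variables. Let $\mathcal R_{i,\beta}$ consist of $\mathcal R_0$, the requests expressing the constraints, and the requests fixing entry $i$ to $\beta$. Lemmas 4 and 6, with $\Delta=\delta N$, give
$$\rho_{\rm rand}\ge\frac{\delta^2bN^2}{4mk}.\tag{1}$$
It remains to build the layouts. Caches not mentioned below are helpers without pool pages. Let $m_0$ be a sufficiently large constant.

*Case 1: $m\ge2^{14}$ and $k\ge5$.* Put $a=\lfloor k/5\rfloor$, and take the largest $b$ with $Q\le\sqrt m/2$. Thus $b=\Theta(\log m)$. The pool pages are the triples $(\xi,i,z)$ with $\xi\in\{\text{left},\text{right}\}$, $1\le i\le a$ and $1\le z\le Q$. Call $(\xi,z)$ the *label* of the page.

Each side $\xi$ has $\lfloor m/4\rfloor$ workers with $a$ variables each. The $i$-th variable of such a worker has class $\{(\xi,i,z):1\le z\le Q\}$ and $g_v=Q-1$. For each pair of distinct labels, one helper stores the $2a$ pages with these labels. This takes $\binom{2Q}2\le m/2$ helpers.

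Any set $\{p_0,\dots,p_\ell\}$ with distinct labels is routable. Use the helpers $h_1,\dots,h_\ell$, where $h_i$ belongs to the labels of $p_{i-1}$ and $p_i$. If $p_j$ is removed, assign $p_{i-1}$ to $h_i$ for $i\le j$, and $p_i$ to $h_i$ for $i>j$. This covers all probes, single values and left–right pairs.

Each worker has $k-a-1\ge3k/5$ private pages. So validity concerns only one worker at a time, and the layout is valid. Here $N=a\lfloor m/4\rfloor=\Theta(mk)$, and (1) gives $\Omega(mk\log m)$.

*Case 2: $m<m_0$ and $k\ge130$.* Put $b=1$ and $N=\lfloor k/130\rfloor$. One worker owns all $2N$ variables, with disjoint classes of size $64$ and $g_v=1$. One helper stores all $128N$ pool pages. Both have at least $2N$ private pages. Every set of one or two pool pages is routable, so the layout has the required properties. Now (1) gives $\Omega(k/m)$, which is $\Omega(mk\log m)$ because $m<m_0$.

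*Case 3: $m\ge m_0$ and $2\le k\le4$.* Take the layout of Case 1 for the parameters $(m',k')$ of Lemma 5. It has $O(\sqrt m)$ pool pages, and $L=\Omega(m\log m)$. The number of profiles is at most $(m+1)^{O(\sqrt m)}\le2^{L/2}$, so at least $2^{L/2}$ solutions share a profile. By Fact 3, they take all patterns on at least $L/10$ entries.

Apply Lemma 5 to this profile. For those entries $i$, use the sets $\mathcal R^+\cup\{\hat r:r\in\mathcal R_{i,\beta}\}$ in Lemma 6, with $\Delta=\delta N/k=\Omega(m)$. The result is $\Omega(m\log m)$.

Only finitely many pairs $(m,k)$ remain, and for them $\rho_{\rm rand}\ge1$ suffices. ∎

### D. Proof of Theorem 3

**Lemma 7.** *The ratio of the phase policy is at most $2mk^{m+1}$, and also at most*
$$k\,e^\lambda(k/\lambda)^m\,\lambda^{O(m/\lambda)}.\tag{2}$$

**Proof:** Suppose that every phase has at most $B$ moves. If the optimum is zero, the policy never moves. In general, the optimum must move after serving the first request of each completed phase, and no later than the first request of the next phase. So a positive optimum is at least half the number of phases, and the ratio is at most $2mkB$.

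The current configuration always serves the earlier requests of the phase. The requests that cause moves in a phase are therefore distinct multisets. One configuration serves all of them, so we may take $B=k^m$.

For the second bound, let $Y^i$ be the configuration that fails just before the $i$-th move of a phase. By Hall's theorem there are a set $T_i$ of $t\ge1$ caches and $\ell=m+1-t$ entries of the request that no cache in $T_i$ stores. Let $S_i$ be the set of pages in these entries, and put $W_i=\bigcup_{h\in T_i}Y^i_h$. Then $S_i\cap W_i=\emptyset$.

If $i<j$ and $T_i=T_j$, then $S_i\cap W_j\ne\emptyset$. This is because $Y^j$ serves the earlier request and only $\ell-1$ caches lie outside $T_i$. By Fact 1, we may take
$$B=\sum_{t=1}^m\binom mt\binom{kt+\ell}\ell,\qquad\ell=m+1-t.$$

Put $\nu=\lambda-2\ln\lambda\ge(1-2/e)\lambda$ and $x=\nu/k$. Then
$$\binom{kt+\ell}\ell\le(1+x)^{kt+\ell}x^{-\ell}\le e^{\nu+xm}\,x^{-m}\,(xe^\nu)^{t-1}.$$
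Since $e^\lambda\le e^2k$, we have $xe^\nu\le e^2/\lambda$. Summing over $t$ gives
$$B\le e^\lambda(k/\lambda)^m\cdot\lambda\,e^{xm}\,(\lambda/\nu)^m\,(1+e^2/\lambda)^m.$$
Because $2\le\lambda\le m$ and $\lambda^2=O(k)$, each of the last four factors is at most $\lambda^{O(m/\lambda)}$. So is $2m$, which proves (2). ∎

**Lemma 8.** *Let $X^1,\dots,X^M$ serve a finite request set $\mathcal R$. Let $r_1,\dots,r_M$ be requests such that $X^u$ serves $r_v$ whenever $u\ne v$. Suppose that, for integers $\Delta,D\ge1$:*

*(a) every configuration serving $\mathcal R$ fails some $r_u$;*

*(b) if $Y$ and $Y'$ serve $\mathcal R$ and fail $r_u$ and $r_v$ respectively, with $u\ne v$, then $d(Y,Y')\ge\Delta$;*

*(c) for each $u$ and each set of fewer than $\Delta$ requests of $\mathcal R$, some configuration within distance $D$ of $X^u$ serves this set and $r_u$.*

*Then $\rho_{\rm det}\ge M\Delta/(2D)$.*

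**Proof:** The adversary issues a request of $\mathcal R$ that the algorithm fails, if there is one. Otherwise it issues a failed $r_u$. The algorithm pays in every slot.

Cut the sequence into blocks, ending a block as soon as the algorithm has paid at least $\Delta$ in it. A block has at most $\Delta$ requests. The configurations held when these requests arrive are at pairwise distance less than $\Delta$. By (b), a block contains $r_u$ for at most one index $u$.

Offline strategy $u$ stays at $X^u$, except in blocks that contain $r_u$. In such a block it moves to the configuration given by (c), and it returns afterwards. Over $n$ blocks, the $M$ strategies together pay at most $Mmk+2Dn$, while the algorithm pays at least $\Delta n$. Let $n\to\infty$. ∎

**Lemma 9.** *With $t=\lceil m/\lambda\rceil$,*
$$\rho_{\rm det}\ge k^{2-t}(ek/\lambda)^m\,\lambda^{-O(m/\lambda)}.\tag{3}$$

**Proof:** For bounded $k$, a suitable implied constant makes the right side at most one. So assume that $k$ exceeds a large absolute constant.

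Split the caches into $t$ groups of nearly equal size. Either $\lambda=m$ and $t=1$, or $\lambda\ge4$ and $m/t\ge\lambda/2$. In both cases all sizes lie between $2$ and $\lambda$. Group $i$ consists of worker $i$ and $g_i$ helpers, so $1\le g_i<\lambda$ and $\sum_ig_i=m-t$.

Put $N=\lfloor k/(10\lambda)\rfloor$. We use the following variables, all with disjoint classes.

- Worker $i$ owns a *selector* $v_i$, whose values are the $g_i$-subsets of a class of size $k-6N$.
- Worker $1$ owns a further selector $v_0$, whose values are the singletons of a class of size $N$.
- Each selector has $N$ *bits* on the same worker. A bit is a variable with a class of size two.

The helpers of group $i$ store all classes of worker $i$ and the class of $v_0$. Every cache then has at least $N$ private pages. Any nonempty set of at most $g_i+1$ pages from the classes of worker $i$ can be routed within group $i$. Hence the layout is valid, and we can forbid any pair of values for a selector and one of its bits.

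A selector has at most $k^\lambda\le2^{\delta N}$ values. Assign distinct codewords from Fact 2 to these values, and forbid all pairs in which a bit disagrees with the codeword of its selector. Let $\mathcal R$ consist of these requests and $\mathcal R_0$. The configurations serving $\mathcal R$ are the copies of configurations $X^u$, one for each tuple $u$ of selector values. By Lemma 4(c), copies belonging to distinct tuples are at distance at least $\Delta=\lceil\delta N\rceil$.

Let $S_u$ be the union of the values in $u$. It has $m-t+1$ pages, and it is routed through all $m-t$ helpers. To see this, assign the value of $v_i$ to the helpers of group $i$. If one of those pages is removed, the page in the value of $v_0$ takes its place. So there is a request $r_u=r(S_u,\{1,\dots,t\})$ that forbids exactly $u$. Conditions (a) and (b) of Lemma 8 follow.

For (c), take fewer than $\Delta\le N$ requests of $\mathcal R$, and fix matchings by which $X^u$ serves them. Some private page of worker $1$ is used in none of these matchings. Replace it with a page of $S_u$. The matchings survive, and the matching in the proof of Lemma 4(b) now serves $r_u$. So (c) holds with $D=1$.

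It remains to count the tuples. For $1\le g<\lambda$, we have $k-6N-g\ge k(1-1/\lambda)$, $(1-1/\lambda)^g\ge1/e$ and $g!\le e\lambda(\lambda/e)^g$. Therefore
$$M=N\prod_{i=1}^t\binom{k-6N}{g_i}\ge N\,\frac{(ek/\lambda)^{m-t}}{(e^2\lambda)^t}=N\,\frac{(ek/\lambda)^m}{(e^3k)^t}.$$
Lemma 8 gives $\rho_{\rm det}\ge\delta NM/2$. Since $N\ge k/(20\lambda)$ and $t\le2m/\lambda$, this proves (3). ∎

**Proof of Theorem 3:** In part (i), $\lambda=m$ and $t=1$. Both (2) and (3) equal $k(ek/m)^m$ up to a factor $m^{O(1)}$, and Stirling's formula gives the claim.

In part (ii), $k\le e^\lambda$, so $k^{t-1}\le e^{\lambda(t-1)}\le e^m$. Then (2) and (3) give
$$k\,(k/\lambda)^m\lambda^{-O(m/\lambda)}\le\rho_{\rm det}\le k\,e^\lambda(k/\lambda)^m\lambda^{O(m/\lambda)}.$$
Taking $m$-th roots proves the claim.

The upper bound in part (iii) is in Lemma 7. For the lower bound we may assume $m\ge15$. Use the following layout for the parameters $(m',k')$ of Lemma 5. One helper stores two pool pages $p$ and $p'$. Each of the $m'-1$ workers owns one variable with class $\{p,p'\}$. Every worker has $k'-2>k'/2$ private pages, so the layout is valid.

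Take the profile in which exactly $\lfloor(m'-1)/2\rfloor$ workers store $p$. It is shared by $M\ge2^{m'-1}/m'$ assignments. For each such $\alpha$, let $T_\alpha$ be the set of workers that store $p'$. Among these assignments, $r(\{p\},T_\alpha)$ is failed by $\alpha$ alone. Transfer these requests by Lemma 5, and choose a preimage of each $X^\alpha$. Lemma 8 applies with $\mathcal R=\mathcal R^+$, $\Delta=1$ and $D=m$, and gives
$$\rho_{\rm det}\ge\frac M{2m}=\Omega(2^{m/5}/m^2).\qquad∎$$

## VIII. Conclusions

Adversarial MCP admits competitive ratios that do not depend on the catalog. The unboundedness reported in [1] comes from the restriction to maximum matchings. For $m,k\ge2$ and catalogs of at least $mk$ pages, the optimal randomized ratio is $\Theta(mk\log m)$, while the deterministic ratio is exponential in $m$ and is $\Theta(k^{m+1})$ for fixed $m$. Two questions remain open: whether a polynomial-time algorithm attains the randomized bound, and what the deterministic ratio is up to an absolute constant factor.
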